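# The limits of the Krauth–Mézard formula: a two-thirds law for nearly binary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shmalo recently verified the numerical conditions of Ding–Sun and of Huang, and so identified the capacity of the Ising perceptron with the Krauth–Mézard constant $\alpha_\star\approx0.833$. We determine how far this conclusion survives when the weights are only close to $\pm1$. Patterns are Gaussian and the margin is zero.

If each weight may move by $\varepsilon$, the capacity becomes $\alpha_\star+c\,\varepsilon^{2/3}+O(\varepsilon^{3/4})$, with $c>0$ explicit. The same law holds when any deterministic set of radius at most $\varepsilon\sqrt N$ is added to the cube, with a coefficient that depends only on its Gaussian width. Up to logarithms, no set of weight vectors is more sensitive than this. We also show that the zero-entropy rule, which produces $\alpha_\star$, gives the wrong capacity for the three-letter alphabet $\{-400,399,401\}$.

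The only computer-assisted inputs are the parameter rectangle and the Ding–Sun sign inequality, both taken from Shmalo's paper.

## 1. Introduction

Let $g^1,g^2,\dots$ be i.i.d. $N(0,I_N)$. For a nonempty compact set $\mathcal X\subset\mathbb R^N\setminus\{0\}$ of weight vectors, put
$$M(\mathcal X)=\max\{M:\ \text{some }x\in\mathcal X\text{ has }\langle g^a,x\rangle\ge0\text{ for all }a\le M\}.$$
For the cube $\Sigma_N=\{\pm1\}^N$, Krauth and Mézard [KM] predicted that $M(\Sigma_N)/N$ tends to the density $\alpha_\star$ at which the replica-symmetric entropy vanishes. Ding and Sun [DS] and Huang [Hua] proved the two bounds under numerical hypotheses, with sharpness supplied by [Xu, NS]. Shmalo [Shm] then certified those hypotheses.

Inequalities certified in ball arithmetic tolerate small changes in their parameters. One might therefore expect the theorem to tolerate small changes in the weights, with the capacity moving smoothly and still given by the zero-entropy rule. Gutfreund and Stein [GS] applied that rule to several other discrete alphabets; see [Sto] for rigorous bounds on such models. Later work has given a variational formula for the free energy with bounded potentials [OAI], and has shown that typical solutions are isolated [GL]. Both concern the exact cube. To our knowledge, even the order of the response of the capacity to a perturbation of the cube was not known.

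We show that both expectations are false. Let $Z$ be standard Gaussian, with density $\varphi$ and upper tail $\Psi$, and let $\mathcal E=\varphi/\Psi$. With $q_\star$ the Krauth–Mézard overlap (§2) and $\gamma=\sqrt{q_\star/(1-q_\star)}$, set
$$A=-\mathbb E\log\Psi(\gamma Z),\qquad B=\frac{\alpha_\star\,\mathbb E\,\mathcal E(\gamma Z)}{\sqrt{1-q_\star}},\qquad \beta=B\sqrt{\pi/2}.$$
"With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed. The positive constants $c,C,\varepsilon_0,r_0$ are absolute.

**Theorem 1.1 (Two-thirds law).** *Fix $0<\varepsilon\le\varepsilon_0$. Let $Y_N$ be deterministic nonempty compact subsets of $\{|y|\le\sqrt N\}$ with $N^{-1}\mathbb E\max_{y\in Y_N}\langle g^1,y\rangle\to w$. Then w.h.p.*
$$\Bigl|\frac{M(\Sigma_N+\varepsilon Y_N)}N-\alpha_\star-\frac3{2A}(\beta w\varepsilon)^{2/3}\Bigr|\le C\varepsilon^{3/4}.$$

Weights in $\{\pm1\pm\varepsilon\}$ and weights in $\pm[1-\varepsilon,1+\varepsilon]$ both have $w=\sqrt{2/\pi}$. To leading order, both gain $\frac3{2A}(B\varepsilon)^{2/3}$. The ball has $w=1$, and gives the largest gain available within distance $\varepsilon\sqrt N$ of the cube.

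No weight set has a worse exponent.

**Theorem 1.2.** *Fix $0<\varepsilon\le\varepsilon_0$. If $\mathcal X_N,\mathcal X'_N$ are deterministic nonempty compact subsets of the unit sphere at Hausdorff distance at most $\varepsilon$, then w.h.p.*
$$|M(\mathcal X_N)-M(\mathcal X'_N)|\le C\varepsilon^{2/3}\log^3(1/\varepsilon)\,N.$$

Thus, up to logarithms, $2/3$ is the optimal Hölder exponent of the capacity as a function of the weight set, and the cube attains it.

For a finite alphabet $\mathsf A$, the replica-symmetric entropy in variational form is
$$s_{\mathsf A}(\alpha)=\sup_{Q>0}\,\inf_{0\le q<1}\,\sup_{\psi\ge0}\,\inf_{\mu\in\mathbb R}\Bigl\{\mathbb E\log\sum_{x\in\mathsf A}e^{\sqrt{\psi/Q}\,Zx-\mu(x^2-Q)}-\frac{\psi(1-q)}2+\alpha\,\mathbb E\log\Psi\Bigl(\sqrt{\tfrac q{1-q}}\,Z\Bigr)\Bigr\}.\tag{1.1}$$
The zero-entropy rule predicts the capacity $\alpha_{\rm ZE}(\mathsf A)=\sup\{\alpha:s_{\mathsf A}(\alpha)>0\}$. For $\mathsf A=\{\pm1\}$ this is the prescription of Krauth and Mézard.

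**Theorem 1.3 (One more letter).** *Let $0<\varepsilon\le1/400$ and $\mathsf A=\{-1,1-\varepsilon,1+\varepsilon\}$. Then $\alpha_{\rm ZE}(\mathsf A)\ge0.92$, whereas $M(\mathsf A^N)\le0.91N$ w.h.p.*

This does not contradict the values predicted in [GS] for equally spaced alphabets.

Theorem 1.1 rests on a critical exponent of the unperturbed model. Let $G$ have rows $g^1,\dots,g^M$ with $M=\lfloor\alpha N\rfloor$, let $\Gamma=G/\sqrt N$, and put
$$d_N(\alpha,\kappa)=N^{-1/2}\min_{\sigma\in\Sigma_N}|(\Gamma\sigma-\kappa\mathbf 1)_-|,\qquad z=A(\alpha-\alpha_\star)+B\kappa,$$
where $h_-=\max(-h,0)$ coordinatewise.

**Theorem 1.4 (Cubic law).** *If $0<r\le r_0$ and $|\alpha-\alpha_\star|+|\kappa|\le r$, then w.h.p.*
$$\bigl|\tfrac32(\beta d_N)^{2/3}-z_+\bigr|\le Cr^{3/2}.$$

In particular, just above capacity the minimal squared hinge loss $d_N(\alpha,0)^2$ is asymptotic to $\frac{8A^3}{27\beta^2}(\alpha-\alpha_\star)^3$.

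**Remark 1.5 (Status).** Theorems 1.1 and 1.4 use facts (V1) and (V2) of §2. Their verification in [Shm] is computer-assisted, is described there as not yet independently reproduced, and is not repeated here. Theorem 1.3 uses only (V1). Theorem 1.2 uses neither.

The exponent has a simple source. A layer of thickness $t$ at the boundary of the half-space contains about $tN$ of the margins. Admitting that layer gains entropy of order $tN$, and repairing it takes a displacement of squared length about $t^3N$. Three obstacles stand between this count and a proof.

First, an upper bound is needed for a softened constraint, which Huang's theorem does not cover. We obtain it by interpolation (§4).

Second, the Ding–Sun condition is not stable at its singular endpoint $\lambda=1$, because softening rounds off the square-root cusp there. We show that the damage is confined to $1-\lambda=O(r^2)$, where a small surplus of entropy pays for it (§5).

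Third, a general set $Y_N$ repairs almost all violated constraints, but perhaps not all. The remaining errors must be removed at a cost nearly linear in their number (§6).

## 2. The statements being used

For $q\in[0,1)$ let $W_0(v)=\Psi(-v/\sqrt{1-q})$ and $F_0=(\log W_0)'$. Put $P(\psi)=\mathbb E\tanh^2(\sqrt\psi Z)$, $R_\alpha(q)=\alpha\mathbb EF_0(\sqrt qZ)^2$, and
$$\mathscr G(\alpha,q,\psi)=\mathbb E\log2\cosh(\sqrt\psi Z)-\tfrac12\psi(1-q)+\alpha\mathbb E\log W_0(\sqrt qZ).$$
The equations $q=P(\psi)$, $\psi=R_\alpha(q)$ say that $\mathscr G$ is stationary in $(q,\psi)$.

**(V1)** ([DS, Proposition 1.3]; [Shm, §3].) *The triple $(\alpha_\star,q_\star,\psi_\star)$ solves these equations and $\mathscr G=0$. It lies within $10^{-6}$ of $(0.833079,\,0.563949,\,2.576351)$ in each coordinate, and $(P\circ R_{\alpha_\star})'(q_\star)<1$.*

For $X\sim N(0,\psi)$, $m=\tanh X$ and $q=P(\psi)$, let $I_\psi(\lambda)$ be the least conditional mutual information $I(\sigma;\sigma'\mid X)$ among random signs satisfying
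$$\mathbb E[\sigma\mid X]=\mathbb E[\sigma'\mid X]=m,\qquad \mathbb E(\sigma-m)(\sigma'-m)=\lambda(1-q).$$
It is $+\infty$ outside $[\lambda_{\min},1]$, where $\lambda_{\min}=-\mathbb E(1-|m|)^2/(1-q)>-1$. At $\lambda=1$ it equals the conditional entropy
$$H=\mathbb E\log2\cosh X-\psi(1-q).$$
Let $H_\star$ be this entropy at $\psi_\star$. Let $\zeta=\gamma Z$, let $\nu$ be standard Gaussian conditioned on $\nu\ge\zeta$ given $\zeta$, and put $c_\lambda=\sqrt{(1-\lambda)/(1+\lambda)}$.

**(V2)** ([DS, Condition 1.2], verified in [Shm, §§4, 7].) *For $\lambda\in[\lambda_{\min},1)\setminus\{0\}$,*
$$\mathscr S_\star(\lambda)=H_\star-I_{\psi_\star}(\lambda)+\inf_{b\in\mathbb R}\Bigl\{\frac{\psi_\star(1-q_\star)}2(b+c_\lambda)^2+\alpha_\star\mathbb E\log\Psi\Bigl(\frac{\zeta-\lambda\nu}{\sqrt{1-\lambda^2}}+b\,\mathcal E(\zeta)\Bigr)\Bigr\}<0.$$

In the notation $\mathscr S_\star=\mathcal H+\mathcal P+\mathcal A$ of those papers, $\mathcal H=-I_{\psi_\star}$, and $\mathcal P$ is $H_\star$ plus the braces at $b=0$. Their tilt is $s=-b\sqrt{\psi_\star(1-q_\star)}$.

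## 3. The soft wall

For $t>0$ define
$$U(h)=e^{-(h-\kappa)_-^2/2t^2},\qquad W(v)=\mathbb EU(v+\sqrt{1-q}\,Z),\qquad F=(\log W)'.$$
Let $\mathscr G_U$ be $\mathscr G$ with $W$ in place of $W_0$. Since $U$ is nondecreasing and log-concave, $F\ge0$ and $-1/(1-q)\le F'\le0$. The same bounds hold for $F_0$.

Let $V\sim N(0,q)$. Given $V$, let $h$ have density $U(h)\varphi_{1-q}(h-V)/W(V)$, where $\varphi_{1-q}$ is the $N(0,1-q)$ density. We work in the range
$$|\alpha-\alpha_\star|+|\kappa|\le r\le r_0,\qquad 0<t\le(A+B+2)\,r/\beta.\tag{3.1}$$

**Lemma 3.1.** *Assume (3.1). Whenever $(q,\psi)=(q_\star,\psi_\star)+O(r)$,*
$$\mathscr G_U(\alpha,q,\psi)=-z+\beta t+O(r^2),\qquad \alpha\mathbb E(h-\kappa)_-^2=\beta t^3(1+O(r)).\tag{3.2}$$
*There is such a pair satisfying*
$$q=P(\psi),\qquad\psi=\alpha\mathbb EF(V)^2,\qquad\alpha\mathbb EF'(V)^2\cdot\mathbb E\operatorname{sech}^4X\le0.9.\tag{3.3}$$

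*Proof.* Let $\rho$ be the norm of a standard planar Gaussian, and let $\Delta=t\rho-\kappa$. Then $U(h)=\mathbb P(h+\Delta\ge0)$, so $W(v)=\mathbb EW_0(v+\Delta)$. Also
$$-C\Delta^2\le\log W_0(v+\Delta)-\log W_0(v)-\Delta F_0(v)\le0.$$
Jensen's inequality and Gaussian concentration of $\rho$ give
$$-Cr^2\le\log\frac W{W_0}-\bigl(t\sqrt{\pi/2}-\kappa\bigr)F_0\le\tfrac12t^2F_0^2.\tag{3.4}$$
The upper bound holds for all $t$ and $\kappa$. Together with the stationarity of $\mathscr G$, (3.4) gives the first part of (3.2).

Since $F_0=\varphi_{1-q}/W_0$, (3.4) also gives, for $u\ge0$,
$$\varphi_{1-q}(\kappa-tu-v)/W(v)=F_0(v)\,e^{O(r(1+u^2+v^2))}.$$
Integrating against $\alpha t^3u^2e^{-u^2/2}\,du$ and the law of $V$ proves the second part.

Next, $F(v)$ is the average of $F_0(v+\Delta)$ with weight $W_0(v+\Delta)$. Hence $|F-F_0|\le Cr\,e^{Cr^2v^2}$. The continuous map $q\mapsto P(\alpha\mathbb EF(V)^2)$ is therefore within $O(r)$ of $P\circ R_{\alpha_\star}$ near $q_\star$. By (V1) and the intermediate value theorem, it has a fixed point $q_\star+O(r)$.

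Finally, $F_0'=-F_0^2-vF_0/(1-q)$, so integration by parts gives $-\mathbb EF_0'=(1-q)\mathbb EF_0^2$. Consequently
$$\alpha\mathbb EF'^2\le-\frac{\alpha\mathbb EF'}{1-q}=-\frac{\alpha\mathbb E[VF(V)]}{q(1-q)}=\psi_\star+O(r).$$
Since $\int\operatorname{sech}^4=4/3$, the product in (3.3) is at most $\frac43\sqrt{\psi_\star/2\pi}+O(r)\le0.86+O(r)$. ∎

## 4. The interpolation bound

The next inequality uses Mourrat's contact-point method [Mou]. Bounds of this type for perceptrons are obtained in [OAI, CCM] through synchronization of overlaps. Our potential is unbounded, so we give a direct proof. It needs only two of the Ghirlanda–Guerra identities [GG].

**Lemma 4.1.** *For fixed $\alpha,t>0$ and $\kappa\in\mathbb R$,*
$$\limsup_N\frac1N\mathbb E\log\sum_{\sigma\in\Sigma_N}\prod_{a\le M}U((\Gamma\sigma)_a)\le\mathscr G_U(\alpha,q_\star,\psi_\star).$$
*In particular,*
$$\liminf_N\mathbb Ed_N^2\ge-2t^2\,\mathscr G_U(\alpha,q_\star,\psi_\star).\tag{4.1}$$

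*Proof.* In this proof $q=q_\star$, and constants may depend on $\alpha,t,\kappa$. For $s\in[0,1]$ let
$$u_s(v)=\log\mathbb EU\bigl(v+\sqrt{(1-s)(1-q)}\,Z\bigr).$$
Then $-t^{-2}\le u_s''\le0$ and $|u_s'(v)|\le C(1+|v|)$. With independent standard Gaussian vectors $g',g''$, define
$$h_a(\sigma)=\sqrt s\,(\Gamma\sigma)_a+\sqrt{(1-s)q}\,g'_a,\qquad \mathfrak f(s,p)=\frac1N\log\sum_\sigma e^{\sum_au_s(h_a(\sigma))+p\,g''\cdot\sigma}.$$
Put $f=\mathbb E\mathfrak f$. The Gaussian Poincaré inequality gives $\operatorname{Var}\mathfrak f\le C/N$ for bounded $p$.

Write $\langle\cdot\rangle$ for the Gibbs average over replicas, and $\mathsf E=\mathbb E\langle\cdot\rangle$. Let
$$R_{ij}=\frac{\sigma^i\cdot\sigma^j}N,\qquad Q_{ij}=\frac1N\sum_au_s'(h_a(\sigma^i))\,u_s'(h_a(\sigma^j)).$$
The moments of $Q_{ij}$ are bounded, because $|Q_{ij}|\le C(1+\|\Gamma\|^2+|g'|^2/N)$. Integrate by parts. The heat equation for $u_s$ cancels the diagonal terms, leaving
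$$\partial_sf=-\tfrac12\mathsf E[Q_{12}(R_{12}-q)],\qquad\partial_pf=p(1-\mathsf ER_{12}).$$

Fix $\eta\in(0,1)$ and let
$$\Phi(s)=\max_{p>0}\{f(s,p)-\tfrac12(1-q)p^2+\eta\log p\}.$$
At any maximizer,
$$\mathsf ER_{12}-q=\eta/p^2>0.\tag{4.2}$$
Hence $p\ge\sqrt\eta$. Also $p\le5$, since $|\partial_pf|\le1$. Maximality then gives
$$f(s,p+y)-f(s,p)-y\,\partial_pf(s,p)\le3y^2\qquad(|y|\le\sqrt\eta/2).\tag{4.3}$$

Let $O=g''\cdot\sigma^1/N$. By (4.3), $\mathsf E(O-\langle O\rangle)^2=\partial_p^2f/N\le6/N$. Convexity of $\mathfrak f$ in $p$ and (4.3) also give
$$|\langle O\rangle-\mathsf EO|\le3y+y^{-1}\sum_{j=-1}^1|\mathfrak f-f|(s,p+jy)\qquad(0<y\le\sqrt\eta/2).$$
Taking $y=N^{-1/4}$ yields $\mathsf E(O-\mathsf EO)^2\to0$, uniformly in $s$ and in the maximizer.

Now integrate by parts in $g''$ in $\mathsf E[OQ_{12}]$ and $\mathsf E[OQ_{23}]$, and divide by $p$. With $\pi_0=\mathsf EQ_{12}\,\mathsf ER_{12}$, this gives
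$$2\mathsf E[Q_{12}R_{13}]=\pi_0+\mathsf E[Q_{12}R_{12}]+o(1),\qquad3\mathsf E[Q_{12}R_{34}]=\pi_0+2\mathsf E[Q_{12}R_{13}]+o(1).$$
Therefore
$$\begin{aligned}\tfrac13\bigl(\mathsf E[Q_{12}R_{12}]-\pi_0\bigr)+o(1)&=\mathsf E[Q_{12}(R_{12}-2R_{13}+R_{34})]\\&=N^{-2}\sum_{a,i}\mathbb E\bigl\langle u_s'(h_a)(\sigma_i-\langle\sigma_i\rangle)\bigr\rangle^2\ge0.\end{aligned}$$
Since $\mathsf EQ_{12}\ge0$, (4.2) now gives $\partial_sf\le o(1)$ at every maximizer.

The function $\Phi$ is Lipschitz, and wherever it is differentiable its derivative is $\partial_sf$ at a maximizer. So $\Phi(1)\le\Phi(0)+o(1)$. Since $f$ increases in $p$, the choice $p=\sqrt\eta$ gives $\Phi(1)\ge f(1,0)-\eta/2+\frac\eta2\log\eta$. On the other side,
$$\Phi(0)\le\sup_\psi\mathscr G_U(\alpha,q_\star,\psi)+\eta\log5+o(1).$$
The supremum is attained at $\psi_\star$, because $\partial_\psi\mathscr G_U=(q_\star-P(\psi))/2$ and $P$ is increasing. Let $N\to\infty$ and then $\eta\to0$.

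Keeping only the largest term in the sum over $\sigma$ gives (4.1). ∎

## 5. The Ding–Sun condition and its singular endpoint

Assume (3.1), and take $(q,\psi)$ as in (3.3). Put $n(v)=\sqrt{1-q}\,F(v)$, and define $\xi$ by
$$h=V+\sqrt{1-q}\,(n(V)+\xi).\tag{5.1}$$
The law $\mathsf Q_v$ of $\xi$ given $V=v$ has density
$$\Lambda(v,\xi)=U(h)\,e^{-n(v)\xi-n(v)^2/2}/W(v)$$
with respect to the standard Gaussian. Its mean is zero and its variance is $1+(1-q)F'(v)$. Since $\Lambda$ is log-concave in $\xi$, the law $\mathsf Q_v$ is $1$-subgaussian.

Let $D=\alpha\mathbb E\log\Lambda(V,\xi)$. Using $\alpha\mathbb En(V)^2=\psi(1-q)$ and (3.2),
$$H-D=\mathscr G_U-\alpha\mathbb E\log U(h)=-z+\tfrac32\beta t+O(r^2).\tag{5.2}$$

**Lemma 5.1.** *If $H-D\ge r^{3/2}$, then w.h.p. $d_N^2\le\beta t^3(1+Cr)$.*

As in [DS, Bol19, BNSX], we take moments conditionally on an approximate message passing iteration. Convergence of empirical laws is in the Wasserstein metric $W_2$, and $P_L$ denotes orthogonal projection onto $L$.

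**Lemma 5.2 (Conditioning).** *There are a $\sigma$-field $\mathcal F$, $\mathcal F$-measurable vectors $\mathbf X\in\mathbb R^N$ and $\mathbf V\in\mathbb R^M$, and $\mathcal F$-measurable subspaces $L\subset\mathbb R^N$ and $L'\subset\mathbb R^M$ of dimension $o(N)$, with the following properties.*

1. *In probability, the empirical laws of $\mathbf X$ and $\mathbf V$ converge to $N(0,\psi)$ and $N(0,q)$.*
2. *With $\mathbf m=\tanh\mathbf X$, we have $|\Gamma\mathbf m-\mathbf V-(1-q)F(\mathbf V)|=o(\sqrt N)$ in probability.*
3. *On an extended probability space, there is a standard Gaussian matrix $\tilde G$ independent of $\mathcal F$ such that $Gx=P_{L'^\perp}\tilde Gx$ for all $x\perp L$.*

*Proof.* Start from $m^0=0$ and $f^0=\sqrt{\psi/\alpha}\,\mathbf 1$, and iterate
$$X^j=\Gamma^\top f^{j-1}-\alpha\mathbb E[F'(V)]\,m^{j-1},\quad m^j=\tanh X^j,\quad V^j=\Gamma m^j-(1-q)f^{j-1},\quad f^j=F(V^j).$$
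The nonlinearities are Lipschitz, so state evolution [BM, BMN] applies. For fixed $k$, the empirical laws of $(X^j)_{j\le k}$ and $(V^j)_{j\le k}$ converge to centered Gaussian laws, with covariances $\alpha\mathbb Ef^{i-1}f^{j-1}$ and $\mathbb Em^im^j$ respectively. By (3.3), all the variances are $\psi$ and $q$.

Convergence of the iteration follows as in [Bol14]. The limits $q_j=\mathbb EV^jV^{j+1}\in[0,q]$ obey a recursion $q_{j+1}=\Theta(q_j)$. Hermite expansion shows that $\Theta$ is nondecreasing and convex on $[0,q]$. It fixes $q$, and $\Theta'(q)$ is the product in (3.3). Hence $q-q_j\le0.9^{j-1}$, and the limit of $|f^k-f^{k-1}|^2/N$ tends to zero with $k$.

Let $k=k_N\to\infty$ slowly, and take $\mathbf X=X^k$, $\mathbf V=V^k$. This gives the first two properties. Let $\mathcal F$ be generated by the iterates, and let
$$L=\operatorname{span}\{m^j,\Gamma^\top f^{j-1}:1\le j\le k\},\qquad L'=\operatorname{span}\{f^{j-1}:1\le j\le k\}.$$
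The third property is Gaussian conditioning on the revealed products $\Gamma m^j$ and $\Gamma^\top f^{j-1}$. ∎

We will bound the correlation between two configurations in three ways:
$$\begin{aligned}J_1&=D,\\J_2(\lambda)&=\alpha\Bigl[-\tfrac12\log(1-\lambda^2)-\frac{\lambda^2\,\mathbb E\xi^2}{1-\lambda^2}+\mathbb E\log\iint e^{\lambda xx'/(1-\lambda^2)}\mathsf Q_V(dx)\mathsf Q_V(dx')\Bigr],\\J_3(\lambda,b)&=D-\alpha\mathbb E\log U(h)+\tfrac12\psi(1-q)(b+c_\lambda)^2\\&\qquad+\alpha\mathbb E\log\mathbb E_\omega U\bigl(V+\lambda(h-V)+s_\lambda(\omega-b\,n(V))\bigr).\end{aligned}$$
Here $\omega\sim N(0,1)$ and $s_\lambda=\sqrt{(1-q)(1-\lambda^2)}$. Let $J(\lambda)$ be the infimum of these quantities, using $J_2$ only for $|\lambda|\le1/4$ and $J_3$ only for $|\lambda|<1$.

**Lemma 5.3 (Perturbed condition).** *If $H-D\ge r^{3/2}$, then $J\le I_\psi$ on $[-1,1]$.*

*Proof. Near zero.* Since the laws $\mathsf Q_v$ are uniformly subgaussian, Taylor expansion gives
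$$J_2(\lambda)=\tfrac12\lambda^2(1-q)^2\alpha\mathbb EF'(V)^2+O(|\lambda|^3).$$
Test the variational formula for relative entropy with $a(\sigma-m)(\sigma'-m)$, where $a=\lambda(1-q)/\mathbb E\operatorname{sech}^4X$. This gives
$$I_\psi(\lambda)\ge\frac{\lambda^2(1-q)^2}{2\,\mathbb E\operatorname{sech}^4X}-C|\lambda|^3.$$
By (3.3), the claim holds for $|\lambda|\le\lambda_0$, with $\lambda_0>0$ absolute.

*Near one.* Write $\lambda=1-\iota$. Every admissible coupling has $\mathbb P(\sigma\ne\sigma')=(1-q)\iota/2$. Fano's inequality gives $I_\psi(\lambda)\ge H-C\iota\log(1/\iota)$ for $\iota\le1/2$.

Let $K$ be a large absolute constant, and suppose that $K^2r^2\le\iota\le1/2$. Then $t\le s_\lambda\asymp\sqrt\iota$. The event $\{|V|\le1,\ \kappa\le h\le\kappa+s_\lambda\}$ has probability at least $cs_\lambda$. On this event $V+\lambda(h-V)\le\kappa+Cs_\lambda$, so the inner expectation in $J_3(\lambda,0)$ is at most $1-c$. Elsewhere it is at most $1$. Since $-\mathbb E\log U(h)=O(r)$,
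$$J_3(\lambda,0)-I_\psi(\lambda)\le-(H-D)+Cr+C\iota\log(1/\iota)-c\sqrt\iota.$$
This is negative for $K^2r^2\le\iota\le\iota_0$, with $K$ and $\iota_0$ absolute. For $\iota\le K^2r^2$ we use instead
$$J_1-I_\psi(\lambda)\le-r^{3/2}+Cr^2\log(1/r)<0.$$

*The remaining overlaps.* The function $I_\psi(\lambda)$ is jointly lower semicontinuous. Indeed, after writing $X=\sqrt\psi Z$, couplings are functions of $Z$ with values in a simplex. They form a weakly compact set, the constraints pass to weak limits, and entropy is concave.

Suppose the claim fails along parameters with $r\to0$, at overlaps converging to some $\lambda\in[-1,1-\iota_0]$ with $|\lambda|\ge\lambda_0$. By (5.2), $J\le D\to H_\star$. Hence $I_{\psi_\star}(\lambda)<\infty$, and so $\lambda\ge\lambda_{\min}>-1$. Choose $b$ witnessing (V2) at $\lambda$.

The pair $(-V,h-V)/\sqrt{1-q}$ converges in law to $(\zeta,\nu)$, with uniformly subgaussian tails. The last integrand of $J_3$ converges locally uniformly to the one in (V2). It lies between $-C_{\lambda,b}(1+V^2+h^2)$ and $0$, since $\mathbf 1_{[\kappa,\infty)}\le U\le1$. Therefore $J_3$ converges to $H_\star$ plus the braces in (V2). This gives $\limsup(J_3-I_\psi)<0$, a contradiction. ∎

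*Proof of Lemma 5.1.* Condition on $\mathcal F$, on an event of probability $1-o(1)$ where the errors in Lemma 5.2 tend to zero. Let $\Pi$ be the product law on $\Sigma_N$ with mean $\mathbf m$, and let $\mathsf Q=\bigotimes_a\mathsf Q_{\mathbf V_a}$. Take $\delta_N\to0$ slowly.

Call $\sigma\in\Sigma_N$ *typical* if $|P_L(\sigma-\mathbf m)|\le\delta_N\sqrt N$ and the empirical law of $(\mathbf X_i,\sigma_i)$ is within $\delta_N$ of its limit under $\Pi$. Call $\boldsymbol\xi\in\mathbb R^M$ *typical* if $|P_{L'}\boldsymbol\xi|\le\delta_N\sqrt N$ and the empirical law of $(\mathbf V_a,\boldsymbol\xi_a)$ is within $\delta_N$ of the law of $(V,\xi)$.

Under $\Pi$ and $\mathsf Q$, the expected squared projections are at most $\dim L$ and $\dim L'$. With the law of large numbers, this shows that both typical sets have probability $1-o(1)$. On the typical set, $\prod_a\Lambda(\mathbf V_a,\boldsymbol\xi_a)=e^{ND+o(N)}$. A standard Gaussian vector is therefore typical with probability $e^{-ND+o(N)}$.

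For typical $\sigma$, let $u_\sigma$ be the unit vector along $P_{L^\perp}(\sigma-\mathbf m)$. Set
$$\mathcal Z=\sum_{\sigma\text{ typical}}\Pi(\sigma)\,\mathbf 1\{\tilde Gu_\sigma\text{ is typical}\},\qquad\text{so that}\quad\mathbb E[\mathcal Z\mid\mathcal F]=e^{-ND+o(N)}.$$

For the second moment, split the pairs into $N$ equal intervals of the overlap $u_\sigma\cdot u_{\sigma'}$. It suffices to bound the largest contribution, along a subsequence on which its interval converges to a point $\lambda$. For typical pairs,
$$u_\sigma\cdot u_{\sigma'}=\frac{(\sigma-\mathbf m)\cdot(\sigma'-\mathbf m)}{(1-q)N}+o(1).$$
The conditional form of Sanov's theorem then bounds the $\Pi^{\otimes2}$-mass of these pairs by $e^{-NI_\psi(\lambda)+o(N)}$.

Let $\boldsymbol\xi=\tilde Gu_\sigma$ and $\boldsymbol\xi'=\tilde Gu_{\sigma'}$. We claim that both are typical with probability at most $e^{N(J(\lambda)-2D)+o(N)}$. The three bounds are continuous in the overlap, so we write $\lambda$ for it.

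- For $J_1$, discard the condition on $\boldsymbol\xi'$.
- For $J_2$, change measure from the correlated Gaussian law to $\mathsf Q^{\otimes2}$. Typicality determines every factor of the density up to $e^{o(N)}$, except $\exp(\lambda\,\boldsymbol\xi\cdot\boldsymbol\xi'/(1-\lambda^2))$. Integrate that factor without restriction.
- For $J_3$, condition on a typical $\boldsymbol\xi$ and write $\boldsymbol\xi'=\lambda\boldsymbol\xi+\sqrt{1-\lambda^2}\,\boldsymbol\omega$. Let $\mathbf n=n(\mathbf V)$. The margins defined by (5.1) satisfy
$$h'_a=\mathbf V_a+\lambda(h_a-\mathbf V_a)+s_\lambda(\boldsymbol\omega_a+c_\lambda\mathbf n_a).$$
If $\boldsymbol\xi'$ is typical, then $\mathbf n\cdot\boldsymbol\omega=o(N)$, because $\mathbb E[n(V)\xi]=0$. In that case
$$e^{-(b+c_\lambda)\mathbf n\cdot\boldsymbol\omega}\prod_aU(h'_a)=e^{M\,\mathbb E\log U(h)+o(N)}.$$
Apply Markov's inequality to the left side and complete the square in each $\boldsymbol\omega_a$.

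Lemma 5.3 now gives $\mathbb E[\mathcal Z^2\mid\mathcal F]\le e^{-2ND+o(N)}$. Hence $\mathcal Z>0$ with probability at least $e^{-o(N)}$. This remains true after intersecting with $\{\|\Gamma\|\le3\}$, whose complement is exponentially unlikely. On that intersection, Lemma 5.2 shows that every $\sigma$ counted by $\mathcal Z$ satisfies
$$\bigl|\Gamma\sigma-\mathbf V-\sqrt{1-q}\,(\mathbf n+\tilde Gu_\sigma)\bigr|=o(\sqrt N).$$
So $d_N^2\le\alpha\mathbb E(h-\kappa)_-^2+o(1)$ with probability at least $e^{-o(N)}$. Since $d_N$ is $N^{-1/2}$-Lipschitz in $G$, Gaussian concentration upgrades this to high probability. Now apply (3.2). ∎

## 6. The removal of errors

We estimate the effect of a single constraint, in the spirit of [Tal, Xu, NS]. The solution set is measured by its Gaussian width $\mathsf w(S)=\mathbb E\max_{x\in S}\langle g^1,x\rangle$, with $\mathsf w(\emptyset)=-\infty$.

Let $\mathcal X$ be a nonempty compact subset of the unit sphere, and fix thresholds $\kappa_a\in[-\frac1{10},0]$. Say that $x$ violates constraint $a$ if $\langle g^a,x\rangle<\kappa_a$. Let $T_k$ be the largest $m\le3N$ such that some $x\in\mathcal X$ violates at most $k$ of the first $m$ constraints.

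**Lemma 6.1.** *The following hold uniformly in $\mathcal X$ and in the thresholds.*

1. $\operatorname{Var}T_0\le CN$.
2. $\mathbb ET_k-\mathbb ET_0\le Ck\log(eN/k)$ *for $1\le k\le N$.*
3. *For $0<t\le\frac1{10}$, raising all thresholds from $-t$ to $0$ lowers $\mathbb ET_0$ by at most $CNt\log^3(1/t)$.*

*Proof.* Fix $a\le3N$, $k\ge0$ and a large integer $\ell$. Let $T_k^a$ be $T_k$ with constraint $a$ ignored. Let $S_m^j$ be the set of points violating at most $j$ constraints in $[m]\setminus\{a\}$, with $S_m^{-1}=\emptyset$. Let $\tau$ be the first $m$ with $S_m^{k-1}=\emptyset$ and $\mathsf w(S_m^k)\le\sqrt\ell/4$. These objects are independent of $g^a$. We bound two bad events.

The first is that $\tau<\infty$ and $S^k_{\tau+\ell}\ne\emptyset$. Then some point of $S=S^k_\tau$ satisfies $\ell'\in\{\ell-1,\ell\}$ fresh constraints, whose matrix we call $G'$. With $\Omega$ the set of nonnegative unit vectors in $\mathbb R^{\ell'}$, this forces
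$$\min_{x\in S}\max_{u\in\Omega}\langle u,-G'x\rangle\le\sqrt\ell/10.$$
By Gordon's inequality [Gor], the left side has conditional mean at least $\mathsf w(\Omega)-\mathsf w(S)\ge(0.6-0.25)\sqrt\ell$. It is $1$-Lipschitz in $G'$. So the event has probability at most $e^{-c\ell}$.

The second is that, for some $m\le\min(\tau-1,3N)$, we have $S_m^{k-1}=\emptyset$ and $\langle g^a,\cdot\rangle<0$ on all of $S_m^k$. Then the same holds at $m=\min(\tau-1,3N)$, where the width exceeds $\sqrt\ell/4$. Gaussian concentration bounds the probability by $e^{-\ell/32}$.

Suppose that $T_k^a-T_k>\ell$, and put $m=T_k+1$. Then $S^{k-1}_m=\emptyset$, every point of $S_m^k$ violates $a$, and $S^k_{m+\ell}\neq\emptyset$. The first bad event occurs if $m\ge\tau$, and the second occurs otherwise. Thus, for all $\ell\ge0$,
$$\mathbb P(T_k^a-T_k>\ell)\le Ce^{-c\ell}.\tag{6.1}$$

Part 1 follows from the Efron–Stein inequality $\operatorname{Var}T_0\le\sum_a\mathbb E(T_0^a-T_0)^2$.

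For part 2, suppose that $T_{k+1}>T_k$. A point attaining $T_{k+1}$ then violates exactly $k+1$ constraints, and $T_k^a\ge T_{k+1}$ for each of them. By (6.1),
$$(k+1)\,\mathbb P(T_{k+1}-T_k>\ell)\le CNe^{-c\ell}.$$
Hence $\mathbb E(T_{k+1}-T_k)\le C\log(eN/(k+1))$. Sum over $k$.

For part 3, raise the thresholds one at a time. Let $\Delta_a$ be the loss in $T_0$ at step $a$; it obeys the tail bound (6.1). If $\Delta_a>0$, then $\max_{x\in S^0_m}\langle g^a,x\rangle\in[-t,0)$ for some $m\le3N$. Outside the two bad events, $\tau\le m<\tau+\ell$.

By [CCK, Theorem 2.1], the maximum of $\langle g^a,\cdot\rangle$ over a fixed set $S$ of unit vectors falls in a given interval of length $t$ with probability at most $Ct(1+\mathsf w(S))$. Therefore
$$\mathbb P(\Delta_a>0)\le Ct\ell^{3/2}+Ce^{-c\ell},\qquad\mathbb E\Delta_a\le Ct\ell^{5/2}+C\ell e^{-c\ell}.$$
Take $\ell=\lceil C\log(1/t)\rceil$ and sum over $a$. ∎

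## 7. Assembly

*The cubic law (Theorem 1.4).* Let $z'=z-Cr^2$, with $C$ the constant in (3.2). If $z'>0$, take $t=2z'/3\beta$. Then (4.1) and (3.2) give
$$\liminf_N\mathbb Ed_N^2\ge2t^2(z'-\beta t)=\beta t^3.$$
By concentration, $\frac32(\beta d_N)^{2/3}\ge z'-o(1)$ w.h.p. This is trivial if $z'\le0$.

For the other direction, define $t$ by $\frac32\beta t=z_++2r^{3/2}$. By (5.2), $H-D\ge r^{3/2}$. Lemma 5.1 gives, w.h.p.,
$$\tfrac32(\beta d_N)^{2/3}\le\tfrac32\beta t\,(1+Cr)\le z_++Cr^{3/2}.\qquad∎$$

To pass from $d_N$ to the perturbed cube, we use a Dvoretzky-type estimate on sparse directions. Put
$$\theta=\varepsilon^{3/4},\qquad\delta=\varepsilon^{1/5},\qquad\eta=\varepsilon^{4/5},\qquad\mathcal N=\{v\in(\theta\mathbb Z_{\ge0})^M:|v|\le3\varepsilon\sqrt N\}.$$

**Lemma 7.1.** *In the setting of Theorem 1.1, with $M\le N$, the following hold w.h.p. for all $v\in\mathcal N$.*

1. $\max_{y\in Y_N}\langle v,\Gamma y\rangle\le(w+\delta)\sqrt N\,|v|$.
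2. *If $v=0$ or $|v|\le\varepsilon(w-\delta)\sqrt N$, then some $y\in Y_N$ has $\varepsilon(\Gamma y)_a\ge v_a-\theta$ for all but $\eta N$ indices $a$.*

*Proof.* The integer vector $v/\theta$ has $\ell^1$ norm at most $9\sqrt\varepsilon N$. Hence $\log|\mathcal N|\le C\sqrt\varepsilon\log(1/\varepsilon)N$.

Fix $v\ne0$, put $\hat v=v/|v|$, and let $y$ maximize $\langle G^\top\hat v,\cdot\rangle$ over $Y_N$. The maximum is $\sqrt N$-Lipschitz in the standard Gaussian vector $G^\top\hat v$. It therefore lies within $\delta N/2$ of $wN$, except with probability $2e^{-c\delta^2N}$. This gives part 1 for this $v$.

Given $G^\top\hat v$, the component of $\Gamma y$ orthogonal to $\hat v$ is distributed as that of $\chi\sim N(0,N^{-1}|y|^2I_M)$. We may thus write $\Gamma y=\mu\hat v+\chi$, where $\mu\ge(w-\delta)\sqrt N$ except with probability $3e^{-c\delta^2N}$. The probability that more than $\eta N$ coordinates of $\chi$ lie below $-\theta/\varepsilon$ is at most
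$$\Bigl(\frac e\eta\,e^{-1/(2\sqrt\varepsilon)}\Bigr)^{\eta N}\le e^{-\varepsilon^{3/10}N/4}.$$
This gives part 2 for this $v$. For $v=0$, apply the last estimate to any fixed $y$.

Both $\delta^2$ and $\varepsilon^{3/10}$ dominate $\sqrt\varepsilon\log(1/\varepsilon)$, so a union bound finishes the proof. ∎

Write $\alpha_\varepsilon=\alpha_\star+\frac3{2A}(\beta w\varepsilon)^{2/3}$. We apply Theorem 1.4 with $r=C\varepsilon^{2/3}$, so its error is $O(\varepsilon)$. Note that $(\delta\varepsilon)^{2/3}=\varepsilon^{4/5}\ll\theta$.

*Upper bound in Theorem 1.1.* Take $\alpha=\alpha_\varepsilon+(B+1)\theta/A$ and $\kappa=-\theta$. Then $z=\frac32(\beta w\varepsilon)^{2/3}+\theta$.

Suppose that $\Gamma(\sigma+\varepsilon y)\ge0$, and let $v=\theta\lfloor(\Gamma\sigma)_-/\theta\rfloor$. On the support of $v$ we have $v\le\varepsilon\Gamma y$. Hence $v\in\mathcal N$ when $\|\Gamma\|\le3$, and Lemma 7.1 gives
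$$|v|^2\le\varepsilon\langle v,\Gamma y\rangle\le\varepsilon(w+\delta)\sqrt N\,|v|.$$
Since $(\Gamma\sigma+\theta\mathbf 1)_-\le v$, we obtain $d_N(\alpha,-\theta)\le\varepsilon(w+\delta)$. Thus $\frac32(\beta d_N)^{2/3}\le z-\theta+C\varepsilon^{4/5}$, which Theorem 1.4 excludes w.h.p.

*Lower bound in Theorem 1.1.* Take $\alpha=\alpha_\varepsilon-(2B+1)\theta/A$ and $\kappa=2\theta$. Then $z=\frac32(\beta w\varepsilon)^{2/3}-\theta$. Let $\sigma$ attain $d_N(\alpha,2\theta)$.

If $z\ge0$, Theorem 1.4 gives $d_N\le\varepsilon(w-\delta)$ w.h.p. In this case put $v=\theta\lfloor(\Gamma\sigma-2\theta\mathbf 1)_-/\theta\rfloor$, so that $\Gamma\sigma+v\ge\theta\mathbf 1$.

If $z<0$, it gives $d_N\le C\varepsilon^{3/2}$ w.h.p. Then at most $C\varepsilon^3N/\theta^2\le\eta N$ coordinates of $\Gamma\sigma$ lie below $\theta$. In this case put $v=0$.

In either case, Lemma 7.1 supplies $y\in Y_N$ such that $\sigma+\varepsilon y$ violates at most $2\eta N$ of the first $\lfloor\alpha N\rfloor$ constraints. Apply parts 1 and 2 of Lemma 6.1 to the radial projection of $\Sigma_N+\varepsilon Y_N$. W.h.p.,
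$$M(\Sigma_N+\varepsilon Y_N)/N\ge\alpha-C\eta\log(1/\eta)\ge\alpha_\varepsilon-C\theta.\qquad∎$$

*General weight sets (Theorem 1.2).* Let $t=\varepsilon^{2/3}$. W.h.p. the matrix of the first $3N$ patterns has norm at most $3\sqrt N$, and no nonzero vector stores all of them [Wen].

If $x'\in\mathcal X'_N$ stores the first $m$ patterns, a nearest point $x\in\mathcal X_N$ has $\langle g^a,x\rangle<-t$ for at most $9\varepsilon^2N/t^2=9tN$ of them. Part 2 of Lemma 6.1 removes these errors, part 3 raises the thresholds to zero, and part 1 gives concentration. Hence w.h.p.
$$M(\mathcal X_N')\le M(\mathcal X_N)+Ct\log^3(1/t)N.$$
Now exchange the two sets. ∎

*Three letters (Theorem 1.3).* We first bound the prediction. In (1.1) take $Q=1+\varepsilon^2/2$. Use the Gibbs variational inequality with the following trial law: $x=-1$ when $Z<0$, and $x$ uniform on $\{1\pm\varepsilon\}$ when $Z>0$. It has $\mathbb Ex^2=Q$. So, for every $\mu$, the first term of (1.1) is at least $\frac12\log2+\sqrt{2\psi/\pi Q}$.

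A centered square has no more Gaussian mass than the centered disk of equal area. This is Pólya's inequality $\Psi(x)\Psi(-x)\ge\frac14e^{-2x^2/\pi}$. It bounds the last expectation in (1.1) below by $-\log2-\frac q{\pi(1-q)}$. Optimizing over $\psi$, we get for $\alpha\le1/Q$
$$s_{\mathsf A}(\alpha)\ge(\tfrac12-\alpha)\log2+\inf_q\frac{1/Q-\alpha q}{\pi(1-q)}\ge(\tfrac12-\alpha)\log2+\frac\alpha\pi.$$
The right side is positive for $\alpha\le0.92$.

For the true capacity, take $\alpha=0.91$, $\kappa=0$ and $t=1/40$. Since $\gamma>1$ and $-\log\Psi$ is convex, $A\ge-\mathbb E\log\Psi(Z)=1$. Cauchy–Schwarz gives $B\le\sqrt{\alpha_\star\psi_\star}$, so $\beta<1.84$. By the upper bound in (3.4),
$$\mathscr G_U(\alpha,q_\star,\psi_\star)\le-(\alpha-\alpha_\star)+\frac\alpha{\alpha_\star}\Bigl(\beta t+\frac{\psi_\star t^2}2\Bigr)<-0.0769+0.0512<-0.025.$$
By (4.1) and concentration, $d_N(0.91,0)^2>3\cdot10^{-5}$ w.h.p.

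A solution in $\mathsf A^N$ would lie within $\varepsilon\sqrt N$ of a vertex of the cube. Since $\|\Gamma\|\le2$ w.h.p., it would force $d_N^2\le4\varepsilon^2\le2.5\cdot10^{-5}$. So w.h.p. there is none. ∎
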